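# Independent Stories and the Limits of Normality in Causal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern repaired the Halpern–Pearl (HP) definition of causality by ranking worlds according to normality, and Halpern and Hitchcock later allowed a partial preorder. This paper determines how far either device can go when a finite acyclic model describes several unrelated stories. Stories that can each be handled by a ranking function can be handled together by one iff all but at most one can be handled by a context-independent list of allowed worlds containing every solution of the equations. For $n$ copies of a story, the number of ranking functions among which the context must choose is $\tau^n$ up to a factor $O(n)$, where $\tau$ is the fractional number of lists that the story needs. This number is a lower bound on the width of a correct preorder, and equals the least width for large $n$ under a mild regularity condition. Under that condition, with i.i.d. contexts and a fixed positive error rate, the exponent is a rate–distortion function. No ranking function handles two copies of the bogus-prevention example, and the 100-doctor example that motivated ranking functions needs 100 of them.

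## 1 Introduction

Structural equations do not settle which events people call causes. Some counterfactual situations have to be set aside, and the difficulty lies in saying which. Halpern and Pearl (2005) used a fixed list of allowable settings. Halpern (2008) argued that what is allowable must vary with the context. He proposed ranking the worlds, and allowing a contingency if it holds in a world whose rank is no higher than that of the actual world. One ranking function then supplies a list for every context.

How much variation does this buy? Consider bogus prevention (Hiddleston 2005; Hitchcock 2007). A bodyguard puts antidote into coffee that nobody has poisoned. The antidote should not count as a cause of the drinker's survival, and it does not count if poison is ranked as abnormal.

Now suppose that there are two cafés, with no causal connection. In context $u$, the first cup contains only antidote and the second only poison. In context $u'$ it is the other way round. The world of $u'$ is a contingency under which the first bodyguard's act in $u$ matters, so it must be ranked strictly above the world of $u$. By symmetry, it must also be ranked strictly below. Every ranking function therefore lets a murder in one café turn an idle precaution in the other into a cause.

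I show that this is a general phenomenon, and measure it. The first result is a dictatorship theorem (Theorem 4.1). Of any number of unrelated stories, a ranking function can do more than a fixed list for at most one.

The remaining results also cover the later definition of Halpern and Hitchcock (2015), in which worlds may be incomparable. The relevant resource is the *width* of the order, the largest number of pairwise incomparable worlds. For $n$ copies of a fixed story, an order of width $w$ can be replaced by $O(nw)$ lists. Conversely, for regular stories and large $n$, any assignment of $w$ lists to contexts that always allows the actual world can be replaced by an order of width at most $w$ (Theorem 4.2).

For regular stories this gives the exact exponential growth rate of the width needed, both without errors (Theorem 4.3) and with errors on i.i.d. contexts (Theorem 5.1). In particular, subexponential width is asymptotically no more accurate than a single fixed list. Theorem 5.2 gives a related bound for stories that overlap.

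The closest earlier work is that of Halpern and Hitchcock (2013, 2015), who recommend partial orders as a modeling tool, illustrate the use of incomparability, and study compact representations. Huber (2013) works with families of ranking functions. I know of no earlier characterization of when ranking functions can be combined without changing causal verdicts, and no earlier bounds on width. Theorem 4.1 resembles Arrow's theorem, which Morreau (2010) and Kroedel and Huber (2013) applied to overall similarity. Here, however, no aggregation axioms are imposed; only the causal verdicts are constrained. The covering arguments that I use come from information theory, and are credited where they occur.

Sections 2 and 3 give the definitions. Section 4 treats exact verdicts, Section 5 allows errors, and Section 6 discusses the scope of the results. The proofs are in the appendix.

## 2 Causal Models

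A *causal model* has finitely many exogenous and endogenous variables, all with finite ranges. Each endogenous variable has an equation giving its value as a function of its parents. The parent relation is assumed to be acyclic.

A *context* is a setting of the exogenous variables. A *world* is a setting of the endogenous variables, and need not satisfy the equations. In context $u$ the equations determine a world $s_u$. I call worlds of this form *solutions*. I write $u\models[\vec X\leftarrow\vec x]\varphi$ if $\varphi$ holds in context $u$ once the equations for $\vec X$ are replaced by the constants $\vec x$.

A *story* is a causal model with a designated endogenous variable $Y$, its *outcome*, which has at least two values. The effect to be explained is always that $Y$ has its actual value.

The *product* $M_1\times\cdots\times M_n$ puts $n$ stories side by side on disjoint sets of variables. Its contexts and worlds are tuples, and it has $n$ outcomes. I write $\pi_i$ for restriction to the $i$th story, and $M^n$ for the product of $n$ copies of $M$. Throughout, $N$ is the number of contexts of $M$ and $K$ is the number of its worlds.

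## 3 Actual Cause and Normality

### 3.1 Witnesses and lists

Fix a context $u$ in which $Y=y$. Let $\vec X$ be a set of endogenous variables not containing $Y$, with actual values $\vec x$. A *witness* for $\vec X$ is a setting $\rho=(\vec X=\vec x',\vec W=\vec w)$, where $\vec W$ is a set of endogenous variables disjoint from $\vec X$, that satisfies the conditions of Halpern and Pearl (2005):

- **AC2(a).** $u\models[\vec X\leftarrow\vec x',\vec W\leftarrow\vec w](Y\ne y)$.
- **AC2(b).** $u\models[\vec X\leftarrow\vec x,\vec W'\leftarrow\vec w,\vec Z'\leftarrow\vec z^*](Y=y)$ for every $\vec W'\subseteq\vec W$ and every set $\vec Z'$ of endogenous variables outside $\vec X\cup\vec W$. Here $\vec W'$ gets its values from $\vec w$, and $\vec z^*$ denotes actual values.

Together these conditions force $\vec X\neq\emptyset$ and $Y\notin\vec W$.

There are two ways in the literature of tying a witness to a world. On the *loose reading* (Halpern 2008), a world *certifies* $\rho$ if it agrees with $\rho$. On the *strict reading* (Halpern and Hitchcock 2015), it certifies $\rho$ if it is the world produced by the intervention $\rho$ in context $u$. Fix either reading. Every result below holds for both.

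**Definition 3.1.** A *list* is a set $L$ of worlds. The *verdict* $\mathrm{ver}(u,L)$ is the family of minimal sets $\vec X$ that have a witness in context $u$ certified by a world in $L$.

These sets, at their actual values, are the causes. If $L$ contains every world, we get the *preliminary* HP verdict, which ignores normality. (The allowable settings of Halpern and Pearl also restrict AC2(b). Lists, like normality orders, restrict only AC2(a).)

A *normality order* is a reflexive and transitive relation $\succeq$ on worlds, where $t\succeq s$ says that $t$ is at least as normal as $s$. Its verdict in context $u$ is $\mathrm{ver}(u,\{t:t\succeq s_u\})$. A *ranking function* $\kappa$ maps worlds to $\mathbb N\cup\{\infty\}$. It defines an order of width 1, with $t\succeq s$ iff $\kappa(t)\le\kappa(s)$.

On the loose reading one could also let worlds record the exogenous values. This would not affect the lower bounds, since nested lists stay nested when those values are deleted.

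**Lemma 3.2.**

(a) *If $L\subseteq L'\subseteq L''$ and $\mathrm{ver}(u,L)=\mathrm{ver}(u,L'')$, then $\mathrm{ver}(u,L')$ is the same verdict.*

(b) *Let $M'$ be the submodel on a set of variables that contains $Y$ and is closed under taking parents. Let $\pi$ denote restriction to $M'$. Then $\mathrm{ver}(u,L)$ equals $\mathrm{ver}(\pi u,\pi L)$, computed in $M'$.*

### 3.2 Targets

A *target* for a story specifies the desired verdict in each context. A list $L$ *serves* context $v$ if $s_v\in L$ and $\mathrm{ver}(v,L)$ is the desired verdict. I always assume that each context is served by some list, since otherwise no normality order could meet the target.

A story is *flat* if one list serves all its contexts. Thus flat stories are those that need no dependence on context. An order on a product is *correct* if, in every context $u$ and for every $i$, its verdict on the $i$th outcome is the one desired in $u_i$.

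**Example 3.3.** The *bodyguard story* has binary variables $P$ (poison), $B$ (antidote), and $Y=\max(1-P,B)$ (survival). Its four contexts set $P$ and $B$. The target is given by the ranking function $\kappa=P$. If there is no poison, nothing is a cause of survival. If there is poison, the preliminary verdict stands. ∎

**Example 3.4.** The *hospital story* (Halpern 2008) has binary variables $A_1,\dots,A_m$ (doctor $j$ is assigned to Billy), $T_1,\dots,T_m$ (doctor $j$ treats him), and $Y=\max_jT_j$ (he recovers). In context $v_J$, the doctors in $J$ are assigned and nobody treats Billy. The desired causes of $Y=0$ are the omissions $T_j=0$ with $j\in J$. Unless I say otherwise, the contexts are the $m$ with $|J|=1$.

Halpern proposes a ranking function for $m=100$. It gives rank 1 to worlds where one doctor is assigned and treats Billy, and rank 2 to worlds where one is assigned and nobody treats him. This does not meet the target. In context $v_{\{1\}}$, the rank-1 world where doctor 2 is assigned and treats Billy certifies a witness for $T_2$. By Proposition 4.5, no other choice of ranks works either. ∎

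## 4 Dealing with several stories

A modeler who has analyzed some stories separately should be able to describe them together without changing any verdict. The first theorem says exactly when a ranking function permits this.

**Theorem 4.1.** *Suppose that each of $M_1,\dots,M_n$ has a correct ranking function. Then $M_1\times\cdots\times M_n$ has a correct ranking function iff at most one of the stories is not flat.*

The ranking function on the product is arbitrary. It need not be additive, or related in any way to those of the factors. The theorem implies that whenever ranks accomplish something that a fixed list cannot, they fail on two copies of the same story.

Partial orders can always be combined. By Lemma 3.2(b), the coordinatewise product of correct orders is correct. The question is then how far from total a correct order must be. A related question is how many ranking functions are needed if each context may choose its own. These two questions turn out to have essentially the same answer.

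A *table* for $M^n$ assigns $n$ verdicts to each context. A *policy* assigns to each context $u$ a tuple of lists of worlds of $M$,
$$\Lambda(u)=(L_1(u),\dots,L_n(u)),\qquad s_{u_i}\in L_i(u).$$
It yields the table with entries $\mathrm{ver}(u_i,L_i(u))$. Its *width* is the width of its set of values under coordinatewise inclusion.

Call a story *regular* if the equation for $Y$ has no exogenous argument and distinct contexts have distinct solutions. All the examples in this paper are regular.

**Theorem 4.2.** *Consider the following statements about a table for $M^n$.*

(a) *Some normality order of width at most $w$ yields the table.*

(b) *There are $w$ ranking functions such that, in each context, one of them yields all $n$ entries.*

(c) *Some policy of width at most $w$ yields the table.*

*Then (a) implies (b), and (b) implies (c). A policy of width at most $w$ takes at most $wnK$ values. If $M$ is regular and $2^{n-1}>nN$, then all three statements are equivalent.*

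Under the last hypothesis, every policy is simulated by some normality order. Transitivity by itself then places no constraint on the verdicts. A bound on width, on the other hand, is a severe constraint.

Let $w_n$ be the least width of a correct order on $M^n$, or $\infty$ if there is none. Let $r_n$ be the least number of ranking functions that yield the desired table in the sense of (b). Define the *fractional list number* of $M$ by
$$\tau=\min\Big\{\sum_L y_L\ :\ y_L\ge0,\ \sum_{L\text{ serves }v}y_L\ge1\text{ for every context }v\Big\}.$$
We have $\tau\ge1$, with equality iff the story is flat.

**Theorem 4.3.** *For every story with a target, and every $n$,*
$$\frac{\tau^n}{nK}\ \le\ r_n\ \le\ 1+n\tau^n\ln N,\qquad r_n\le w_n.$$
*The upper bound on $r_n$ is achieved by ranking functions with values in $\{0,1\}$, each used as a fixed list. If $M$ is regular and $2^{n-1}>nN$, then $w_n=r_n$.*

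Thus either a single list works for every $n$, or every correct order has width exponential in $n$. Moreover, passing from lists to ranking functions does not change the exponent. It can save a factor linear in $n$, as the next example shows.

**Example 4.4.** In the *drug story*, the context $a\in\mathbb Z_3$ is the strain of an infection. A laboratory report records $S=a$. The binary variables $T_0,T_1,T_2$ say which drugs are given, and all are 0 in every context. The binary variable $E$ (effective treatment) is 1 iff exactly one drug is given and it is drug $a$ or drug $a+1$. This equation reads $a$ from the context, not from the report. Finally, $Y=E$.

The protocol prescribes drug $a$, so the desired causes of $Y=0$ are $T_a=0$ and $E=0$. ∎

**Proposition 4.5.**

(a) *For the hospital story, $r_n=m^n$. If every $J\subseteq\{1,\dots,m\}$ is allowed as a context, then already $r_1\ge\binom m{\lfloor m/2\rfloor}$.*

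(b) *For the bodyguard story, $r_n=w_n=\binom n{\lfloor n/2\rfloor}$ for all $n$.*

(c) *For the drug story, $\tau=3$, and $r_n=w_n=3^n/(n+1)$ whenever $n=3^d-1$ with $d\ge2$.*

By part (a), the hospital story needs a separate ranking function for each context, exactly as it needs a separate list. Part (c) shows that the lower bound of Theorem 4.3 cannot in general be improved by more than a constant factor.

## 5 Allowing for errors

One might hope that the failures occur only in rare contexts, or affect few of the stories. They do not.

Let $\mu$ be a distribution with full support on the contexts of $M$, and draw $u_1,\dots,u_n$ independently from $\mu$. The *error* of an order on $M^n$ is the expected fraction of stories whose verdict is not the desired one. Let $w_n(\delta)$ be the least width of an order with error at most $\delta$. Define
$$R(\delta)=\min I(v;L),$$
where $I$ is mutual information in bits. The minimum is over joint distributions of a context $v\sim\mu$ and a list $L$ such that $s_v\in L$ with probability 1 and $\Pr(L\text{ does not serve }v)\le\delta$. This is a rate–distortion function in the sense of Shannon (1959).

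Let $\delta_0$ be the least probability of a wrong verdict achieved by a single list containing all solutions of $M$.

**Theorem 5.1.** *For all $n$ and all $\delta\ge0$,*
$$w_n(\delta)\ge\frac{2^{nR(\delta)}}{nK}.$$
*If $M$ is regular and $\delta>0$, then $\frac1n\log_2w_n(\delta)\to R(\delta)$. Moreover, $R(\delta)>0$ iff $\delta<\delta_0$.*

So beating the best fixed list by any constant margin requires exponential width.

For many stories more is true, and the stories need not be disjoint. Call a story *closed* if, in every context, every witness is certified by the solution of some context. The bodyguard story is closed. So is any story in which the context directly sets all variables other than $Y$, every combination of their values occurs, and they determine $Y$.

Consider any causal model with outcomes $Y_1,\dots,Y_n$. Let $M_i$ be the submodel on $Y_i$ and its ancestors.

**Theorem 5.2.** *Suppose that the exogenous variables are independent and that each belongs to at most $\Delta$ of the submodels $M_i$, where $\Delta\ge1$. Suppose also that each $M_i$ is closed and that each of its solutions has probability at least $p>0$. Then, for a normality order of width $w$, the probability that at least $k$ outcomes get a verdict different from the preliminary one is at most*
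$$w(1-p)^{k/\Delta}.$$
*The expected number of such outcomes is at most $\Delta(1+\ln w)/p$.*

The bound does not depend on $n$. Take a million cafés, with the four contexts equally likely in each. On average, 250,000 bodyguards put antidote into unpoisoned coffee, and the preliminary definition calls each of these acts a cause. Whatever ranking function is used, it corrects on average at most four of those verdicts.

The logarithmic dependence on $w$ is of the right order. Comparing worlds by inclusion of the sets of poisoned cups among the first $k$ cafés gives width at most $2^k$, and changes $k/2$ verdicts on average.

## 6 Discussion

A ranking function lets the context influence the allowed contingencies through a single threshold. As that threshold rises, the list for each story changes only a bounded number of times. The threshold therefore conveys $O(\log n)$ bits about the context, while $n$ copies of a story that is not flat require $\Omega(n)$. This is why incomparability is unavoidable. The lower bounds apply equally to orders derived from probability, possibility, or any other single scale.

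The results have three limitations. First, width is not description length. The optimal order for the bodyguard story has a one-line description, so there is no conflict with the compact representations of Halpern and Hitchcock (2013).

Second, the general construction of an order from a policy treats some worlds that violate the equations as being as normal as solutions. If this is forbidden, the lower bounds remain valid, but I do not claim that they remain tight.

Third, the results concern the two yes-or-no definitions of Section 3. Both let the certifying world differ from the actual one in respects irrelevant to the effect, and Lemma 3.2(b) depends on this. A definition that compared worlds only with other things held equal might escape the bounds. It would have to say which things are held equal. That is not trivial, since Halpern's account of why the assigned doctor's treatment causes recovery changes the assignment as well as the treatment.

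## Appendix: Proofs

I use three classical facts.

- A finite preorder of width $w$ can be partitioned into $w$ chains (Dilworth).
- The subsets of an $n$-element set have width $\binom n{\lfloor n/2\rfloor}$ under inclusion (Sperner).
- If every left vertex of a finite bipartite graph has degree at least $d\ge1$, and every right vertex has degree at most $d$, then some matching covers the left side (Hall).

**Proof of Lemma 3.2.** For (a), consider the family of all supersets of sets that have a witness certified in $L$. This family grows with $L$, and it and the verdict determine each other. If it is the same for $L$ and $L''$, then it is the same for $L'$.

For (b), let $V'$ be the set of endogenous variables of $M'$. Under any intervention, their values depend only on $\pi u$ and the part of the intervention inside $V'$. Hence $\rho$ is a witness for $\vec X$ iff its restriction to $V'$ is a witness for $\vec X\cap V'$ in $M'$. If $t$ certifies $\rho$, then $\pi t$ certifies that restriction.

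Conversely, suppose that $t\in L$ and that $\pi t$ certifies a witness for $\vec X\subseteq V'$ in $M'$. Add all endogenous variables outside $V'$ to $\vec W$, with their values in $t$. The result is a witness for $\vec X$ in the whole model, and $t$ certifies it on either reading.

It follows that all minimal sets lie in $V'$, and that the two models agree on which subsets of $V'$ have certified witnesses. ∎

**Proof of Theorem 4.1.** Suppose that $\kappa$ is correct on the product. For a rank $r$, put
$$L_i(r)=\pi_i\{t:\kappa(t)\le r\}.$$
For a context $v$ of $M_i$, let $I_i(v)$ be the closed interval from the least to the greatest value of $\kappa(s_u)$ over contexts $u$ with $u_i=v$. By correctness and Lemma 3.2(b), $L_i(r)$ serves $v$ when $r$ is either endpoint. By Lemma 3.2(a), it serves $v$ for every $r\in I_i(v)$.

Suppose that $M_i$ is not flat. Then the intervals $I_i(v)$ have no common point, so there are contexts $v,v'$ with
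$$r:=\max I_i(v)<\min I_i(v').$$
Take $j\ne i$ and any context $v''$ of $M_j$. A context with $(u_i,u_j)=(v,v'')$ has $\kappa(s_u)\le r$, while one with $(u_i,u_j)=(v',v'')$ has $\kappa(s_u)>r$. Hence $r\in I_j(v'')$. So $L_j(r)$ serves every context of $M_j$, and $M_j$ is flat.

For the converse, renumber so that, for each $j\ge2$, a list $L_j$ serves all contexts of $M_j$. Let $\kappa_1$ be correct for $M_1$. Since there are finitely many worlds, we may take its values to be finite. Put $\kappa(t)=\kappa_1(t_1)$ if $t_j\in L_j$ for all $j\ge2$, and $\kappa(t)=\infty$ otherwise. The list in context $u$ is then
$$\{t_1:\kappa_1(t_1)\le\kappa_1(s_{u_1})\}\times L_2\times\cdots\times L_n.$$
By Lemma 3.2(b), $\kappa$ is correct. ∎

**Proof of Theorem 4.2.** *(a) implies (b).* Partition the worlds into at most $w$ chains. For a chain $t^1\succeq t^2\succeq\cdots$, define $\kappa(t)$ to be the least $j$ with $t\succeq t^j$, or $\infty$ if there is none. If $s$ is in the chain, then $s$ and $t^{\kappa(s)}$ are equally normal. Hence $\kappa(t)\le\kappa(s)$ iff $t\succeq s$. In context $u$, use the ranking function of the chain containing $s_u$.

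*(b) implies (c).* If context $u$ uses $\kappa$, put $L_i(u)=\pi_i\{t:\kappa(t)\le\kappa(s_u)\}$. This policy yields the table by Lemma 3.2(b). The tuples arising from one ranking function form a chain, so the width is at most $w$.

*The number of values.* Along a chain of distinct tuples, $\sum_i|L_i|$ increases strictly and stays between $n$ and $nK$. So a chain has at most $nK$ members, and a policy of width at most $w$ has at most $wnK$ values.

*(c) implies (a).* Assume that $M$ is regular and $2^{n-1}>nN$. For each context $v$ of $M$, form a *twin* $\tilde s_v$ of $s_v$ by changing only the value of $Y$. We need two observations.

1. The twin violates the equation for $Y$ in every context, so it is not a solution. Since witnesses never set $Y$, it certifies nothing on the strict reading. On the loose reading it certifies exactly what $s_v$ does. Hence adding $\tilde s_v$ to a list that contains $s_v$ changes no verdict in any context.
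2. Solutions that agree outside $Y$ also agree on $Y$, and so come from the same context. Hence the sets $\{s_v,\tilde s_v\}$ are pairwise disjoint.

A *demand* is a triple $(u,i,t)$ with $t\in L_i(u)$. A *candidate* for this demand is a world $(t_1,\dots,t_n)$ such that $t_i=t$, such that $t_j\in\{s_{u_j},\tilde s_{u_j}\}$ for all $j\ne i$, and such that $t_j=\tilde s_{u_j}$ for at least one $j\neq i$. No candidate is a solution of $M^n$.

Each demand has $2^{n-1}-1\ge nN$ candidates. Each world is a candidate for at most $nN$ demands, because once $i$ and $u_i$ are chosen, the world determines $t$ and, by observation 2, every other $u_j$. By Hall's theorem, we can choose distinct candidates $c(u,i,t)$ for all demands.

Give the label $\Lambda(u)$ to $s_u$ and to each $c(u,i,t)$. No world is labeled twice. For labeled worlds, let $t\succeq s$ iff the label of $t$ is coordinatewise contained in the label of $s$. Make the unlabeled worlds equally normal, and strictly less normal than all labeled ones. This is a preorder with the same width as the policy.

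Let $D=\{t:t\succeq s_u\}$. The worlds $c(u,j,t)$ show that $\pi_jD\supseteq L_j(u)$. Conversely, every member of $D$ is $s_{u'}$ or some $c(u',i,t)$, where $\Lambda(u')\subseteq\Lambda(u)$. Its $j$th coordinate either lies in $L_j(u')\subseteq L_j(u)$ or is the twin of $s_{u'_j}\in L_j(u)$. By observation 1, $\pi_jD$ and $L_j(u)$ give the same verdict. By Lemma 3.2(b), the order yields the table. ∎

**Proof of Theorem 4.3.** The statements about $w_n$ follow from Theorem 4.2. The bounds on $r_n$ use the standard argument for covering a product (see McEliece and Posner 1971).

By linear programming duality, there are weights $z_v\ge0$ with sum $\tau$ such that the contexts served by any one list have total weight at most 1. Give a context $u$ of $M^n$ the weight $\prod_iz_{u_i}$. The total weight is $\tau^n$. In a policy yielding the desired table, the contexts assigned any one tuple have total weight at most 1, so the policy takes at least $\tau^n$ values. Theorem 4.2 now gives $\tau^n\le r_nnK$.

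For the upper bound, let $(y_L)$ attain $\tau$. Draw $q=\lfloor n\tau^n\ln N\rfloor+1$ tuples of lists, choosing every coordinate independently with probabilities $y_L/\tau$. A given context is served in all coordinates by a given tuple with probability at least $\tau^{-n}$. The expected number of contexts served by no tuple is therefore at most $N^n\exp(-q\tau^{-n})<1$. So some choice of $q$ tuples serves every context.

For each chosen tuple, take the ranking function that is 0 on $L_1\times\cdots\times L_n$ and 1 elsewhere. In a context served by the tuple, the actual world has rank 0, and Lemma 3.2(b) gives the desired verdicts. ∎

**Proof of Proposition 4.5.** By Theorem 4.2, for the lower bounds it suffices to bound the width of a policy yielding the desired table.

(a) In context $v_J$, a witness for $\vec X$ must set some $T_j$ to 1. By AC2(b), that variable is in $\vec X$. Let $C_j$ be the set of worlds that certify a witness for $\{T_j\}$. On the loose reading, these are the worlds with $T_j=1$. On the strict reading, they are the worlds with $T_j=Y=1$ and all other $T_k=0$; the assignment variables are arbitrary, since they can be put in $\vec W$. In neither case does $C_j$ depend on $J$.

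A list serving $v_J$ meets $C_j$ iff $j\in J$. Such a list exists: take $s_{v_J}$ and, for each $j\in J$, a world where only doctor $j$ treats Billy and he recovers. It follows that if $L\subseteq L'$ serve $v_J$ and $v_{J'}$ respectively, then $J\subseteq J'$.

When $|J|=1$ throughout, distinct contexts of the product must therefore receive incomparable tuples, so $r_n\ge m^n$. One ranking function with values in $\{0,1\}$ for each context attains this. When all $J$ are allowed, the contexts with $|J|=\lfloor m/2\rfloor$ must receive pairwise incomparable lists.

(b) Let $s$ be the world with $P=1$, $B=0$, $Y=0$. A list serving the poison-only context contains $s$. A list serving the antidote-only context does not, because in that context $s$ certifies the witness $(B=0,P=1)$ for $\{B\}$.

For $J\subseteq\{1,\dots,n\}$, let $u^J$ have only poison in the cafés in $J$ and only antidote in the others. Then $\Lambda(u^J)\subseteq\Lambda(u^{J'})$ implies $J\subseteq J'$. Hence $r_n\ge\binom n{\lfloor n/2\rfloor}$.

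For the upper bound, let $t\succeq t'$ iff every cup poisoned in $t$ is poisoned in $t'$. This is the coordinatewise product of the orders given by $\kappa=P$, so it is correct. Its width is $\binom n{\lfloor n/2\rfloor}$ by Sperner's theorem.

(c) In context $a$, consider a witness for a set $\vec X$ not containing $E$. It cannot set $E$ to 0, by AC2(a), or to 1, by AC2(b). So it sets exactly one $T_j$ to 1, with $j\in\{a,a+1\}$. By AC2(b), $T_j\in\vec X$.

For these $j$, let $C_j$ be the set of worlds that certify a witness for $\{T_j\}$. On the loose reading, these are the worlds with $T_j=1$. On the strict reading, they are the worlds with $T_j=E=Y=1$ and no other drug given. Thus $C_j$ is the same in contexts $j$ and $j-1$.

A list serving $a$ meets $C_a$ and misses $C_{a+1}$. So if $L\subseteq L'$ serve $a$ and $a'$ respectively, then $a'\in\{a,a+1\}$. In particular, no list serves two contexts. Also, along a chain of tuples, each coordinate of the context changes at most once. A chain therefore serves at most $n+1$ contexts, and $r_n\ge3^n/(n+1)$.

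Choose a world $g_j$ with $T_j=E=Y=1$ and no other drug given. In every context, $g_j$ certifies a witness for $\{E\}$, obtained by putting $S$ and the three drug variables in $\vec W$. Let $L_a$ consist of the three solutions and $g_a$, and let $L_a^+=L_a\cup\{g_{a+1}\}$. By the description of the witnesses above, $L_a$ serves $a$ and $L_a^+$ serves $a+1$. Since each context is served and no list serves two, $\tau=3$.

Now let $n=3^d-1$. I partition the contexts as in the construction of a Hamming code. For $0\le k\le n$, let $f_k\in\mathbb Z_3^n$ have 1 in its first $k$ coordinates and 0 elsewhere. The vectors $f_1,\dots,f_n$ form a basis. Let $h:\mathbb Z_3^n\to\mathbb Z_3^d$ be a linear map sending them to the $n$ distinct nonzero vectors. Then the sets
$$\{u+f_0,\dots,u+f_n\},\qquad u\in\ker h,$$
partition $\mathbb Z_3^n$ into $3^n/(n+1)$ parts.

Assign to $u+f_k$ the tuple with $L^+_{u_i}$ in coordinates $i\le k$ and $L_{u_i}$ in coordinates $i>k$. This policy yields the desired table, and each part gives a chain. For $d\ge2$ we have $2^{n-1}>3n$, so Theorem 4.2 gives $w_n\le3^n/(n+1)$. ∎

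**Proof of Theorem 5.1.** The function $R$ is nonincreasing. It is convex, because mutual information is convex in the conditional distribution of $L$ given $v$, and the constraints are linear.

Take an order of width $w$ and error at most $\delta$. By Theorem 4.2, its table is yielded by a policy $\Lambda$ with at most $wnK$ values. Let $\delta_i$ be the probability of a wrong verdict in story $i$. Then
$$\log_2(wnK)\ge I(u;\Lambda(u))\ge\sum_iI(u_i;L_i(u))\ge\sum_iR(\delta_i)\ge nR(\delta).$$
The second inequality holds because $H(u)=\sum_iH(u_i)$ and $H(u\mid\Lambda(u))\le\sum_iH(u_i\mid L_i(u))$. This proves the lower bound.

For the upper bound I use the covering lemma (El Gamal and Kim 2011, Lemma 3.3), in the following form. Let $Q$ be a joint distribution on a product of two finite sets, with mutual information $I_Q$, and let $\epsilon>0$. For every sufficiently small $\eta>0$, there are codebooks of at most $2^{n(I_Q+\epsilon)}$ words of length $n$ with this property: with probability tending to 1, an i.i.d. word drawn from the first marginal can be matched with a codeword so that the frequency of every pair of letters is between $1-\eta$ and $1+\eta$ times its $Q$-probability.

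Fix $\delta,\epsilon>0$. Mix a distribution attaining $R(\delta)$ with a small amount of one in which $L$ always serves $v$. This gives an admissible $Q$ with error $\delta'<\delta$ and $I_Q\le R(\delta)+\epsilon$. Apply the lemma with $\eta$ small enough that $(1+\eta)\delta'<\delta$.

Assign to each context a matching codeword if there is one. Otherwise, assign the list of all worlds in every coordinate. Pairs of $Q$-probability 0 do not occur in a match, so $s_{u_i}\in L_i(u)$ always, and we have a policy. Its error is at most $(1+\eta)\delta'+o(1)$, and it takes at most $2^{n(R(\delta)+2\epsilon)}+1$ values. For regular $M$ and large $n$, Theorem 4.2 turns it into an order of at most that width, with error at most $\delta$. Since $\epsilon$ is arbitrary, the limit follows.

Finally, the minimum defining $R$ is attained, so $R(\delta)=0$ iff some admissible distribution makes $L$ independent of $v$. Since $\mu$ has full support, every list used by such a distribution contains all solutions. Its error is then an average of numbers that are at least $\delta_0$. Conversely, a constant list attains $\delta_0$. ∎

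**Proof of Theorem 5.2.** Write $D(u)=\{t:t\succeq s_u\}$, and let $\pi_i$ denote restriction to $M_i$. Call $i$ *deficient* in $u$ if $\pi_iD(u)$ omits some solution of $M_i$. If $i$ is not deficient, then closedness and Lemma 3.2(b) show that $Y_i$ gets the preliminary verdict. So it suffices to bound the number of deficient indices.

Partition the worlds into $w$ chains, and fix one of them. Let $C$ be the set of contexts $u$ such that $s_u$ is in this chain and at least $k$ indices are deficient in $u$. Suppose that $C$ is nonempty. The sets $D(u)$ for $u\in C$ are nested, so there is $u^*\in C$ such that $D(u^*)$ contains them all.

Choose $k$ indices that are deficient in $u^*$. For each chosen $i$, take a solution $t_i$ of $M_i$ outside $\pi_iD(u^*)$. Every $u\in C$ has $s_u\in D(u)\subseteq D(u^*)$, and so satisfies $\pi_is_u\ne t_i$ for all chosen $i$. Each of these $k$ events has probability at most $1-p$, and depends only on the exogenous variables of the corresponding $M_i$.

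By Finner's (1992) inequality, if events $E_1,\dots,E_k$ are determined by sets of independent variables, and each variable lies in at most $\Delta$ of the sets, then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/\Delta}$. Hence $\Pr(C)\le(1-p)^{k/\Delta}$. Summing over the $w$ chains gives the first claim.

The expected number of deficient indices is therefore at most
$$\sum_{k\ge1}\min\{1,we^{-pk/\Delta}\}\ \le\ \int_0^\infty\min\{1,we^{-px/\Delta}\}\,dx\ =\ \frac{\Delta(1+\ln w)}p.\qquad∎$$
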